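# The Minimax Regret–Backlog Frontier of Switch-Controller Association for SDN Systems: A Depth Penalty and a Cliff

Claude

*Autonomous unpublished manuscript*

**Abstract**—In software-defined networking (SDN), a switch must decide whether to process its requests or upload them to a controller, while learning what each choice costs. Schemes such as LASAC trade queue backlog against regret. We determine the best worst-case tradeoff up to absolute constants, for centralized schemes and for bounded, independent, i.i.d. arrivals, services and costs. Consider $n$ switches with at most $d$ options each, $m$ controllers of capacity at most $n/m$, a capacity slack $\epsilon\le1/8$ and a known horizon $T$, where $3\le d\le m<T$ and $m$ divides $n$. Let $L=\min\{m,1/\epsilon\}$. With an average backlog of $q$ per switch, the minimax time-averaged regret is $\Theta(nL/q+n\sqrt{d/T})$ for $20/\epsilon\le q\le\sqrt T/770$, and $\Theta(n\sqrt{d/T})$ for $q\ge200\sqrt T$. Thus the cost of control carries a factor $L$, and it disappears within a constant-factor range of $q$. We also give a counterexample to the published backlog bound of LASAC and prove a corrected bound. Finally, for $n=m$, $d=3$ and large $T$, LASAC needs $\Omega(L)$ times more backlog than necessary to reach the optimal order of regret.

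## I. Introduction

An SDN control plane scales by using several controllers and by leaving some requests to the switches. Both measures create a routing problem. Cheap destinations fill up, controllers are not always accessible, and the cost of a destination is seen only after it is used.

Huang, Tang, Shao, Yang and Xu [1] proposed LASAC for this problem. Each switch picks the accessible queue that minimizes its backlog plus $V$ times an optimistic cost estimate. For $n$ switches and $m$ controllers, with batch sizes and costs at most one, they state the guarantees

$$\text{backlog}\le \frac B\epsilon+Vn,\qquad \text{regret}\le\frac{B}{V}+O\Big(nm\sqrt{\tfrac{\log T}{T}}\Big). \tag{1}$$

Here $\epsilon$ is the capacity slack, and $B=O(n)$ when $n=m$ and service capacities are bounded. The first bound is notable because the backlog per switch grows with $V$ at a rate that depends on neither the network nor its load.

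This raises three questions. *First*, can any scheme have that property? *Second*, if not, how must the backlog depend on the network size and the slack? *Third*, is a $1/V$ curve the right shape over a finite horizon? We answer all three in the minimax sense, under the assumptions of Section III. Write $L=\min\{m,1/\epsilon\}$.

- **Lower Bound:** On a family of *comb* networks, every scheme with a backlog of $q$ per switch has regret $\Omega(nL/q)$, provided $1\le q\le\sqrt T/770$. This holds even if the scheme knows the whole future. So for $n=m$ and large $L$, no scheme satisfies (1) for all $V$ and $T$.
- **Algorithm Design:** We give a centralized look-ahead scheme with two choices of potential. The first matches the lower bound for $q\ge20/\epsilon$. The second has regret $O(n\sqrt{d/T})$ with a backlog of at most $200\sqrt T$ per switch, whatever $m$, $d$ and $\epsilon$ are.
- **Performance Analysis:** These results give the minimax regret up to absolute constants for every $q$ outside two constant-factor windows. When $L\ge\sqrt d$ and $\epsilon\sqrt T$ is large, the regret falls by a factor of order $L/\sqrt d$ across the window $q=\Theta(\sqrt T)$. We call this the *cliff*.
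- **Evaluation of LASAC:** The backlog bound in (1) fails on a network with eight switches. For $n=m$, the correct worst-case slope in $V$ is $\Theta(nL)$. For $n=m$, $d=3$ and large $T$, no tuning of $V$ lets LASAC follow the cliff.

Section II reviews earlier work, and Section III gives the model. Section IV presents the combs, the scheme and the frontier. Section V analyzes LASAC, and Section VI concludes. Complete proofs are in the appendices.

## II. Related Work

**Cost–Backlog Tradeoffs:** Association with known costs was studied in [2] by the drift-plus-penalty method [3], whose standard backlog bound has the form $(B+Vn)/\epsilon$. Lower bounds for a fixed system go back to Berry and Gallager [4], with extensions in [5], [6]. They concern the exponent of the cost gap. Huang and Neely [7] showed that, under regularity conditions, backlogs stay near $V$ times the Lagrange multipliers. Bui, Srikant and Stolyar [8] showed that backpressure builds quadratic backlog along a line. Both results describe particular algorithms. Our comb makes large multipliers costly for every algorithm.

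**Finite-Time Minimax Queueing:** Liu, Tan and Xu [9] proved minimax queue-length bounds of order $\sqrt T$ and $1/\epsilon$ for scheduling without costs. Our Theorem 1(c) is of that type. Their policy minimizes the full quadratic drift instead of its linearization, and our look-ahead step uses the same idea.

**Learning-aided Control under Bandit Settings:** LASAC builds on [10]. Chadaga and Modiano [11] obtained $O(\sqrt T\log T)$ cumulative regret in multi-hop networks, with a terminal charge for undelivered packets. For constrained online learning, regret and violation of order $\sqrt T$ up to logarithms are attainable without any slack; see [12]–[14]. Exponential potentials are used for that purpose in [13]. What is new in our Theorem 3 is that the backlog per switch has no logarithm and no dependence on the network. This is needed to locate the cliff. We know of no earlier matching bounds in the network size, the slack and the backlog together.

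**Borrowed Tools:** We use the MOSS index [15], [16] and the bandit lower-bound argument of [17]. Lemma 3 is a weighted form of the clustering property of the OSCAR penalty in regression [18]. We use it to build a Lyapunov function.

## III. Problem Formulation

### A. Basic Model

We use the model of [1], measuring requests in units of the largest batch. There are $n$ switches and $m$ controllers, each with one queue, and $w=n/m$ is an integer. Queue $k$ has weight $w_k=1$ if it belongs to a switch and $w_k=w$ if it belongs to a controller. Hence $\sum_kw_k=2n$.

The *options* of switch $i$ are its own queue, also called $i$, and at most $d-1$ controllers. Throughout,

$$3\le d\le m<T,\qquad 0<\epsilon\le 1/8,\qquad L=\min\{m,1/\epsilon\}.$$

In slot $t\in\{0,\dots,T-1\}$:

- switch $i$ receives $\lambda_i(t)\in[0,1]$ requests and has a set $O_i(t)\ni i$ of accessible options;
- option $k$ of switch $i$ has unit cost $c_{ik}(t)\in[0,1]$, with mean $c_{ik}$;
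- queue $k$ can serve $\mu_k(t)\in[0,w_k]$ requests, with mean $\bar\mu_k$.

The sequences $(\lambda_i(t),O_i(t))$, $c_{ik}(t)$ and $\mu_k(t)$ are i.i.d. in $t$ and mutually independent.

### B. Scheduling Decisions and Queueing Dynamics

A *scheme* knows $n,m,d,\epsilon,T$ and the options, but none of the distributions. It may be centralized and randomized. After seeing the backlogs, arrivals and accessible sets, it sends the batch of each switch $i$ to one queue $k_i(t)\in O_i(t)$. It then observes $c_{ik_i(t)}(t)$ if $\lambda_i(t)>0$.

With $a_k(t)=\sum_{i:k_i(t)=k}\lambda_i(t)$, the backlogs satisfy

$$Q(0)=0,\qquad Q(t+1)=[Q(t)+a(t)-\mu(t)]^+ .$$

We write $U(t)=Q(t+1)-Q(t)-a(t)+\mu(t)\ge0$ for the unused service, and $\|\cdot\|$ for the $\ell_1$ norm.

### C. Optimization Objectives

The cost of slot $t$ is $J(t)=\sum_i\lambda_i(t)c_{ik_i(t)}(t)$.

A *static policy* $\pi$ gives each switch $i$ a distribution on $O_i(t)$ that depends only on $(\lambda_i(t),O_i(t))$. Let $J^\pi$ be its mean cost per slot and $\rho^\pi_k$ its mean inflow to queue $k$. It is *feasible* if $\rho^\pi\le\bar\mu$. Let $J^*$ be the least cost of a feasible static policy.

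An instance has *slack* $\epsilon$ if some static policy has $\rho^\pi_k\le\bar\mu_k-\epsilon w_k$ for all $k$. For $n=m$ this is the slack used in [1]. The regret and the backlog of a scheme are

$$R=\frac1T\sum_{t<T}\mathbb E J(t)-J^*,\qquad \bar Q=\frac1T\sum_{t<T}\mathbb E\|Q(t)\| .$$

As in [1], requests still queued at time $T$ are not charged.

### D. Problem Formulation

Consider all instances with parameters $n,m,d$ and slack $\epsilon$. A scheme *meets the budget* $q$ if $\bar Q\le nq$ on all of them. We seek

$$R^*(q)=\inf_{\text{schemes meeting the budget }q}\ \ \sup_{\text{instances}}\ R .$$

## IV. Algorithm Design and Performance Analysis

### A. Comb Networks

Let $\ell^*=\lfloor\min\{m/2,1/(8\epsilon)\}\rfloor$, so that $\ell^*\ge L/16$. Fix a depth $1\le\ell\le\ell^*$ and $\eta\in\{0,\epsilon\}$. The *comb* consists of $\lfloor m/(2\ell)\rfloor$ disjoint copies of the following network.

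There are controllers $0,1,\dots,\ell$. Stage $j\in\{1,\dots,\ell\}$ consists of controller $j$, $w$ *leaf* switches and $w$ *relay* switches. Costs are deterministic, and all options are always accessible.

| Switch at stage $j$ | Arrivals per slot | Options of cost 0 | Option of cost 1 |
|---|---|---|---|
| Leaf | Bernoulli$(1/2+\eta)$ | itself, controller $j$ | none |
| Relay | exactly 1 | itself, controller $j$ | controller $j-1$ |

Leaves and relays have Bernoulli$(1/2)$ service. Controllers $1,\dots,\ell$ have Binomial$(w,1/2)$ service, and controller $0$ always has service $w$. Leftover switches have no arrivals, and leftover queues always have service $w_k$.

The comb is *critical* if $\eta=0$ and *overloaded* if $\eta=\epsilon$. Appendix A shows that both have slack $\epsilon$.

In the critical comb, each stage has exactly enough capacity for its own traffic. A unit of service wasted at stage $j$ must eventually be replaced at controller $0$, at a cost of $j$. A leaf cannot receive traffic from other switches, so only its own backlog protects it from wasting service.

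### B. Algorithm Design

For online learning, let $\hat c_{ik,h}$ be the mean of the first $h$ observed costs of option $k$ at switch $i$. When $h\ge1$ observations are available, we use the estimate

$$\tilde c_{ik}=[\hat c_{ik,h}-b_h]^+,\qquad b_h=\sqrt{\tfrac1h\ln^+\tfrac{T}{dh}} . \tag{2}$$

When $h=0$ we set $\tilde c_{ik}=0$.

For online control, a *plan* $x$ gives each switch $i$ a distribution $x_i$ on $O_i(t)$. Its mean inflow to queue $k$ is $\alpha_k(x)=\sum_i\lambda_i(t)x_{ik}$.

> **Algorithm 1: Look-Ahead Association with potentials $\Psi_t$**
>
> In each slot $t$:
> 1. Compute the estimates (2).
> 2. Choose a plan $x(t)$ that minimizes $\sum_{i,k}\lambda_i(t)x_{ik}\tilde c_{ik}+\Psi_t\big(Q(t)+\alpha(x)\big)$.
> 3. Draw each $k_i(t)$ independently from $x_i(t)$, and send the batch there.
> 4. Record the observed costs.

We use two potentials. The *quadratic potential*, with parameter $V>0$, is

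$$\Psi_t(z)=X(z)/V,\qquad X(z)=\sum_k\frac{z_k^2}{2w_k}. \tag{3}$$

The *exponential potential* is

$$\Psi_t(z)=n\sqrt T\,\exp\big(\gamma\,[H(z)-26n(t+1)]\big),\qquad \gamma=\frac{\sqrt m}{7nT}, \tag{4}$$

where $H(z)=\sum_k\max_{0\le y\le\sqrt T}\{yz_k-w_ky^2/2\}$.

**Remark 1.** Step 2 is a convex program in at most $nd$ variables, so the scheme suits a centralized implementation. With (3), its optimality condition is the rule of LASAC with $Q_k$ replaced by $(Q_k+\alpha_k(x))/w_k$.

**Remark 2.** The potential (4) is the exponential of a sum over all queues. It becomes steep only when the network as a whole holds more backlog than random fluctuation can explain. Until then, individual queues may fluctuate almost freely.

### C. Performance Analysis

**Fundamental Limits:** The main lower bound is part (a) below. Parts (b) and (c) adapt standard arguments.

**Theorem 1.**

*(a) Let $1\le q\le\sqrt T/770$. On the critical comb of depth $\ell$, every scheme with $\bar Q\le nq$ has*
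$$R\ge\frac{n\ell}{10^5\,q}.$$
*This remains true if the scheme knows all future arrivals and services.*

*(b) Every scheme has $R\ge\frac{n}{200}\sqrt{d/T}$ on some instance.*

*(c) On some instance, every scheme has $\bar Q\ge\frac n{200}\min\{\sqrt T,1/\epsilon\}$.*

*Proof Sketch:* An exact identity expresses the cost on the critical comb as the wasted service weighted by stage, less a term for the final backlog. A leaf with backlog $q$ wastes $\Omega(q)$ service in a window of $\Theta(q^2)$ slots. See Appendix A.

**Below the Cliff:**

**Theorem 2.** *On every instance with slack $\epsilon$, Algorithm 1 with the potential (3) satisfies*
$$R\le\frac{10n}{V}+13n\sqrt{\frac dT},\qquad \bar Q\le\frac{10n}{\epsilon}+nV\min\Big\{4m,\frac1\epsilon\Big\}.$$

*Proof Sketch:* The regret bound and the term $nV/\epsilon$ follow from quadratic drift. For the term $4nmV$, we construct a second Lyapunov function whose gradient cannot distinguish two options with normalized backlogs within $V$ of each other. The scheme minimizes this function exactly, whatever its cost estimates are. See Appendices B and C.

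**Beyond the Cliff:**

**Theorem 3.** *On every instance with slack $\epsilon$, Algorithm 1 with the potential (4) satisfies*
$$R\le14n\sqrt{\frac dT},\qquad \mathbb E\|Q(t)\|\le200\,n\sqrt T\quad\text{for all }t\le T .$$

*Proof Sketch:* The potential has nonpositive drift under an optimal static policy. Hence the cumulative regret plus the final potential is $O(n\sqrt{dT})$. Leaving a request in a queue saves at most $2m$ in cost. The exponent in (4) has order $\sqrt m$, which outweighs this factor. See Appendices B and D.

**The Frontier:**

**Theorem 4.** *With absolute implied constants:*

*(i) If $q<\min\{\sqrt T,1/\epsilon\}/200$, no scheme meets the budget $q$.*

*(ii) If $20/\epsilon\le q\le\sqrt T/770$, then $R^*(q)=\Theta\big(nL/q+n\sqrt{d/T}\big)$.*

*(iii) If $q\ge200\sqrt T$, then $R^*(q)=\Theta\big(n\sqrt{d/T}\big)$.*

*Proof:* Part (i) is Theorem 1(c). The lower bounds are Theorem 1(a) with $\ell=\ell^*$ and Theorem 1(b). For the upper bound in (ii), Theorem 2 with $V=q/(8L)$ gives $\bar Q\le nq$ and $R\le80nL/q+13n\sqrt{d/T}$. The upper bound in (iii) is Theorem 3. ∎

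**Discussion:**

1. Regarding control, the order $[O(1/V),O(V)]$ cannot be improved in the worst case below the cliff. The product of backlog and regret must there be $\Omega(n^2L)$, whereas (1) would give $O(n^2)$ for $n=m$ and large $V$ and $T$.
2. Regarding learning, the term $nm\sqrt{\log T/T}$ in (1) can be improved to $n\sqrt{d/T}$, and no further.
3. Suppose $L\ge\sqrt d$. Extending the curve in (ii) would suggest that a backlog of $L\sqrt{T/d}$ per switch is needed to reach the learning rate. A backlog of $200\sqrt T$ is enough. This is a finite-horizon effect: on the critical comb, such a budget absorbs all the fluctuation that occurs within $T$ slots.

## V. Evaluation of LASAC

In our notation, LASAC sends the batch of switch $i$ to a queue $k\in O_i(t)$ that minimizes $Q_k(t)+V\tilde c_{ik}$. Its estimate is $0$ for an untried option. After $h$ observations, it is the positive part of the sample mean minus a bonus, and the bonus lies between $0$ and $\frac\beta2\sqrt{\ln T/h}$. We use no other property of its UCB1-tuned rule.

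**Theorem 5.**

*(a) Let $B$ be an upper bound on $\frac12\|a(t)-\mu(t)\|_2^2$. On every instance with slack $\epsilon$, LASAC satisfies*
$$\bar Q\le\frac B\epsilon+V\min\Big\{\frac{(n+m)^2}2,\frac n\epsilon\Big\}.$$

*(b) Let $n=m$, and let $P$ be the sum of the stage numbers of all leaves in the overloaded comb of depth $\ell^*$. Then $P\ge nL/128$. For fixed $V$ and $\beta$, LASAC satisfies on this comb*
$$\liminf_{T\to\infty}\bar Q\ge VP-5n/\epsilon .$$

*(c) Fix $n=m$, $d=3$, $\epsilon$, $\beta$ and $K\ge1$, and let $V$ depend on $T$. Suppose that, for all large $T$, LASAC has $R\le Kn/\sqrt T$ on all instances. Then, for all large $T$, some instance has*
$$\bar Q\ge\frac{nL\sqrt T}{2\cdot10^8K}.$$

*Proof Sketch:* Part (a) uses the second Lyapunov function of Theorem 2. On a comb, LASAC nearly joins the shortest of suitably shifted queues, which gives (b). For (c), a shallow comb forces $V=\Omega(\sqrt T)$, and a deep comb then forces a large backlog. See Appendix E.

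**A counterexample:** Take $n=m=8$ and $\epsilon=1/32$. Then $\ell^*=4$ and $P=10$, so the backlog grows at least like $10V$. The bound of [1, Thm. 1] has slope $8$, and its constants $B$ and $\epsilon$ do not depend on $V$. It therefore fails for large $V$.

The proof in [1] arrives at $(B+Vn)/\epsilon$, and its last line omits the factor $1/\epsilon$ from the second term. The qualitative conclusion, that the backlog is $O(V)$, is unaffected. Theorem 5(a) restores an additive bound whose slope stays bounded as $\epsilon\to0$. For $n=m$, part (b) shows that this slope is tight up to a constant.

## VI. Conclusion

We determined the minimax tradeoff between regret and backlog for association and devolution in the i.i.d. model, up to absolute constants and two constant-factor windows. In the worst case, the depth $\min\{m,1/\epsilon\}$ multiplies the cost of control for every scheme until the backlog per switch reaches order $\sqrt T$. Beyond that point only the cost of learning remains.

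Our schemes are centralized and know the horizon, and we have not optimized the constants. We leave open whether switches that see only their accessible queues can attain the same frontier.

## Appendix A: Proof of Theorem 1

**Properties of the comb.** It uses at most $m$ controllers and at most $n$ switches.

To verify the slack, let $f_j=(3\epsilon+\eta)(\ell-j+1)$. Then $f_j\le1/2$ and $f_{\ell+1}=0$. Let every leaf and relay keep rate $1/2-\epsilon$. A leaf uploads its remaining rate $\epsilon+\eta$. A relay at stage $j$ sends $f_j$ to controller $j-1$ and $1/2+\epsilon-f_j$ to controller $j$. Controller $j\ge1$ then receives
$$w(1/2+2\epsilon+\eta-f_j+f_{j+1})=w(1/2-\epsilon),$$
and controller $0$ receives at most $w/2$. So the slack is $\epsilon$.

Set $p_k=j$ for every queue $k$ of stage $j$, and $p_k=0$ for all other queues. Every option $k$ of a leaf or relay $i$ satisfies

$$c_{ik}=p_i-p_k. \tag{5}$$

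There are at least $m/(4\ell)$ copies, so

$$P:=\sum_{\text{leaves }k}p_k\ge\frac m{4\ell}\cdot\frac{w\ell(\ell+1)}2\ge\frac{n\ell}8. \tag{6}$$

Let $\pi_0$ be the static policy in which leaves keep everything and relays split equally between their two free options. Its cost is $0$. The difference $\rho_k^{\pi_0}-\bar\mu_k$ equals $\eta$ at leaves, equals $0$ at the other queues of the stages, and is negative elsewhere. Hence $J^*=0$ on the critical comb.

**Part (a).** By (5), $J(s)=\sum_ip_i\lambda_i(s)-\langle p,a(s)\rangle$. At each stage, the mean arrivals and the mean service both total $3w/2$. Thus $\mathbb EJ(s)=\mathbb E\langle p,\mu(s)-a(s)\rangle$. Since costs are nonnegative, for every $t\le T$,

$$TR\ge\sum_{s<t}\mathbb EJ(s)=\sum_{s<t}\mathbb E\langle p,U(s)\rangle-\mathbb E\langle p,Q(t)\rangle. \tag{7}$$

A leaf $k$ has $a_k\le\lambda_k$. So for any window of $\tau$ slots, on every sample path,

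$$Q_k(s)+\sum_{u=s}^{s+\tau-1}U_k(u)\ge\Big[\sum_{u=s}^{s+\tau-1}\big(\mu_k(u)-\lambda_k(u)\big)\Big]^+. \tag{8}$$

The sum on the right is half of a sum of $2\tau$ independent random signs. A sum of $N$ such signs has mean absolute value at least $\sqrt{N/2}$ [19]. Hence the right side of (8) has mean at least $\sqrt\tau/4$.

Take $\tau=\lceil(384q)^2\rceil\le(385q)^2\le T/4$. Choose $t\in[\lfloor T/2\rfloor,T-1]$ with $\mathbb E\|Q(t)\|\le2nq$, which exists because $\bar Q\le nq$. Sum (8) over the windows $s=0,\dots,t-\tau$. There are at least $T/4$ of them, and each slot lies in at most $\tau$. Multiplying by $p_k\le\ell$ and summing over the leaves gives

$$\tau\sum_{s<t}\mathbb E\langle p,U(s)\rangle\ge\frac T4\cdot\frac{\sqrt\tau}4\,P-\ell Tnq .$$

With (6) and (7), this yields

$$R\ge n\ell\Big(\frac1{128\sqrt\tau}-\frac q\tau-\frac{2q}T\Big)\ge n\ell\Big(\frac1{128\sqrt\tau}-\frac{3q}{2\tau}\Big)\ge\frac{n\ell}{256\sqrt\tau}\ge\frac{n\ell}{10^5q}.$$

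No step assumed that the decisions are causal.

**Part (b).** Give each switch $d-1$ cyclically consecutive controllers, always accessible, so that each controller is an option of $w(d-1)$ switches. Arrivals are Bernoulli$(1/16)$, and $\mu_k(t)=w_k$. Local processing shows that the slack is at least $\epsilon$.

Each switch $i$ independently receives a uniformly random *good* option $g_i$. Its cost is Bernoulli$(1/2-\Delta)$, where $\Delta=\frac14\sqrt{d/T}$. All other costs are Bernoulli$(1/2)$.

Consider the static policy that uses $g_i$, unless $g_i$ is a controller that is good for more than $8w$ switches, in which case it processes locally. This policy is feasible. By Markov's inequality, the exception has probability at most $1/8$ for each switch. Averaged over $g$, therefore, $J^*\le\frac n{16}(\frac12-\frac78\Delta)$.

Now fix a scheme, a switch $i$, and the good options of the other switches. Let $\mathbb P_k$ be the law of the observations when $g_i=k$, and let $\mathbb P_0$ be their law when $i$ has no good option. Let $N_k$ count the observations of option $k$ by switch $i$, so that $\sum_k\mathbb E_0N_k=T/16$.

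The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le4\Delta^2\mathbb E_0N_k$. By Pinsker's and Jensen's inequalities, the total variation distance, averaged over $k$, is at most $\Delta\sqrt{T/(8d)}\le1/8$.

Since $\lambda_i(t)$ is independent of the past, a request arriving in slot $t$ goes to $g_i$ with probability at most $1/d+1/8\le1/2$. The scheme's average cost per slot is thus at least $\frac n{16}(\frac12-\frac12\Delta)$. So some $g$ has $R\ge3n\Delta/128\ge\frac n{200}\sqrt{d/T}$.

**Part (c).** Give each switch only its own queue, with Bernoulli$(1/2-\epsilon)$ arrivals and Bernoulli$(1/2)$ service. Controllers always have service $w$. Let $\tau=\lfloor\min\{T/2,1/(64\epsilon^2)\}\rfloor$.

For $t\ge\tau$, $Q_i(t)$ is at least the positive part of the net input over the last $\tau$ slots. Coupling with Bernoulli$(1/2)$ arrivals gives $\mathbb EQ_i(t)\ge\sqrt\tau/4-\epsilon\tau\ge\sqrt\tau/8$. Hence $\bar Q\ge n\sqrt\tau/16\ge\frac n{200}\min\{\sqrt T,1/\epsilon\}$. ∎

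## Appendix B: Lemmas for the Upper Bounds

Let $x^\pi(t)$ be the plan of a static policy $\pi$ in slot $t$. Let $\tilde J(t)$ and $\tilde J^\pi(t)$ be the estimated costs of the plans $x(t)$ and $x^\pi(t)$. Both lie in $[0,n]$. Define
$$Y(t)=Q(t)+\alpha(x(t)),\qquad Y^\pi(t)=Q(t)+\alpha(x^\pi(t)).$$
Step 2 of Algorithm 1 ensures that

$$\tilde J(t)+\Psi_t(Y(t))\le\tilde J^\pi(t)+\Psi_t(Y^\pi(t)). \tag{9}$$

**Lemma 1 (learning).** *For $t\le T$,*
$$\sum_{s<t}\big(\mathbb EJ(s)-J^\pi\big)\le\sum_{s<t}\mathbb E\big[\tilde J(s)-\tilde J^\pi(s)\big]+13n\sqrt{dT}.$$

*Proof:* Let $\delta=d/T<1$, and regard the observations of each option as an i.i.d. sequence drawn in advance. We drop the indices $i,k$.

We use [16, Lemma 9.3]. It states that, for the running means $\hat\mu_h$ of independent centered 1-subgaussian variables and for $u>0$,
$$\Pr\Big\{\exists h\ge1:\ \hat\mu_h+\sqrt{\tfrac4h\ln^+\tfrac1{h\delta}}+u\le0\Big\}\le\frac{15\delta}{u^2}.$$
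Applied to the variables $2(c-c(t))$, it gives $\Pr\{\exists h:\hat c_h-b_h-c\ge u\}\le4\delta/u^2$. Integrating, $\mathbb E[\tilde c-c]^+\le4\sqrt\delta$ in every slot. The estimates are independent of the current arrivals and accessible sets, so $\mathbb E\tilde J^\pi(s)-J^\pi\le4n\sqrt\delta$. Over all slots this totals at most $4n\sqrt{dT}$.

It remains to bound $\sum_s\mathbb E[J(s)-\tilde J(s)]$. A use of an option with $h=0$ contributes at most $1$. A use with $h\ge1$ contributes at most
$$b_h+\sqrt\delta+[c-\hat c_h-\sqrt\delta]^+ .$$
Each value of $h$ occurs at most once per option. The inequality $\ln u\le2\sqrt u$ gives $\sum_hb_h\le4\sqrt{2/\delta}$. Hoeffding's inequality gives
$$\sum_{h\ge1}\mathbb E[c-\hat c_h-\sqrt\delta]^+\le\int_{\sqrt\delta}^\infty\sum_{h\ge1}e^{-2hu^2}du\le\frac1{2\sqrt\delta}.$$
The total for one switch is thus at most $d+4d\sqrt{2/\delta}+T\sqrt\delta+d/(2\sqrt\delta)\le9\sqrt{dT}$. ∎

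All our Lyapunov functions have the form

$$F(z)=\max_{y\ge0}\Big\{\langle y,z\rangle-\tfrac12\sum_kw_ky_k^2-\Omega(y)\Big\}, \tag{10}$$

where $\Omega$ is closed, convex, nondecreasing in each coordinate, and zero at $0$. The choice $\Omega=0$ gives $X$ on $z\ge0$. The choice $\Omega=0$ on the box $\{y\le\sqrt T\}$ and $\Omega=\infty$ elsewhere gives $H$.

Such an $F$ is convex and nonnegative, with $F(0)=0$. It is the conjugate of a strongly convex function, so the maximizer is $y=\nabla F(z)$ and

$$0\le F(z+h)-F(z)-\langle y,h\rangle\le\tfrac12\sum_kh_k^2/w_k. \tag{11}$$

Moreover $y_k\le z_k^+/w_k$, since otherwise lowering $y_k$ would increase the objective. It follows that $F(z^+)=F(z)$.

Let $\mathcal F_t$ be the history up to the choice of $x(t)$, before the draws of Step 3. Let $\xi(t)=a(t)-\alpha(x(t))$ be the rounding error. Its coordinates sum to zero, and $\|\xi(t)\|\le2n$. For the start, put $Y(-1)=\xi(-1)=0$ and $U(-1)=\mu(-1)$, where $\mu(-1)$ is an independent copy of $\mu(0)$. Then

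$$\|Q(t)\|\le\|Y(t-1)\|\qquad\text{for all }t\ge0. \tag{12}$$

**Lemma 2 (drift).** *Let $\pi$ be feasible, let $F$ be as in (10), and let $y=\nabla F(Y(t-1))$. Then*
$$F(Y^\pi(t))-F(Y(t-1))=\langle y,\rho^\pi-\bar\mu\rangle+M+G,$$
*where*
$$M=\big\langle y,\ \xi(t-1)-(\mu(t-1)-\bar\mu)+(\alpha(x^\pi(t))-\rho^\pi)\big\rangle .$$
*Moreover $\mathbb E[M\mid\mathcal F_{t-1}]=0$, $G\ge0$ and $\mathbb E[G\mid\mathcal F_{t-1}]\le10n$.*

*Proof:* Omit the time indices and write $\alpha=\alpha(x^\pi(t))$. Then $h:=Y^\pi-Y=\xi-\mu+U+\alpha$. The identity holds with
$$G=\langle y,U\rangle+F(Y+h)-F(Y)-\langle y,h\rangle\ge0,$$
and $M$ is conditionally centered.

If $U_k>0$, then $Y_k+\xi_k<w_k$. Since $U_k\le w_k$ and $y_k\le Y_k/w_k$, we get $y_kU_k\le w_k+|\xi_k|$. Thus $\langle y,U\rangle\le4n$.

Next, write $h_k=\xi_k+(\alpha_k-\rho_k^\pi)+(\rho_k^\pi-\mu_k+U_k)$. The last term has absolute value at most $w_k$. By independence across switches, $\|\xi\|_2^2$ and $\|\alpha-\rho^\pi\|_2^2$ each have conditional mean at most $n$. As $w_k\ge1$, the right side of (11) has conditional mean at most $\frac32(n+n+2n)=6n$. ∎

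**Lemma 3 (clustering).** *For any positive weights $w_k$ and any $\theta>0$, let $\Phi$ be the function (10) with*
$$\Omega(y)=\theta\sum_{k,l}w_kw_l\max\{y_k,y_l\},$$
*summed over all ordered pairs, including $k=l$. Let $z\ge0$ and $y=\nabla\Phi(z)$. Then:*

*(i) if $y_k>y_l$, then $z_k/w_k-z_l/w_l>\theta(w_k+w_l)$;*

*(ii) $\|z\|\le\sum_kw_ky_k+\theta\big(\sum_kw_k\big)^2$.*

*Proof:* (i) For small $u>0$, lower $y_k$ by $u/w_k$ and raise $y_l$ by $u/w_l$. The change in $\Omega$ is
$$\theta u\Big[-w_k+w_l-2\sum_{j:\,y_j<y_k}w_j+2\sum_{j\ne l:\,y_j\le y_l}w_j\Big]\le-\theta u(w_k+w_l).$$
The objective in (10) cannot increase, so
$$-z_k/w_k+z_l/w_l+(y_k-y_l)+\theta(w_k+w_l)\le0 .$$

(ii) Raise all coordinates of $y$ by $u$. The derivative of the objective at $u=0$ is $\|z\|-\sum_kw_ky_k-\theta(\sum_kw_k)^2$, and it must be nonpositive. ∎

**Lemma 4 (bounded prices).** *Every scheme satisfies $\sum_{s<t}(\mathbb EJ(s)-J^*)\ge-2m\,\mathbb E\|Q(t)\|$.*

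*Proof:* The value $J^*$ is that of a finite linear program. By duality, it is the maximum over $p\ge0$ of
$$\varphi(p)=\sum_i\mathbb E\Big[\lambda_i(t)\min_{k\in O_i(t)}(c_{ik}+p_k)\Big]-\langle p,\bar\mu\rangle .$$
Let $p$ be a maximizer. Call a queue *reachable* if some sequence of queues leads to it with the following properties: the first has price $0$; consecutive queues are options of a common switch; and each step raises the price by at most $1$. A shortest such sequence has no repetitions, and each of its steps involves a controller. So reachable queues have $p_k\le2m$.

Suppose that the set $\mathcal N$ of unreachable queues is nonempty. Its prices are positive. If $O_i(t)$ is not contained in $\mathcal N$, then no element of $\mathcal N$ attains the minimum in $\varphi$. Lowering all prices in $\mathcal N$ by a small $u$ therefore changes $\varphi$ by
$$u\Big(\sum_{k\in\mathcal N}\bar\mu_k-\sum_i\mathbb E\big[\lambda_i(t)\mathbf 1\{O_i(t)\subseteq\mathcal N\}\big]\Big).$$
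This is positive by the slack assumption, which is a contradiction. Hence all prices are at most $2m$.

Finally, $\mathbb E[J(s)+\langle p,a(s)-\mu(s)\rangle]\ge\varphi(p)=J^*$ in every slot, and $\sum_{s<t}(a(s)-\mu(s))\le Q(t)$. Summing over $s$ proves the claim. ∎

## Appendix C: Proof of Theorem 2

Combine (9) with Lemma 2 for $F=X$, and sum over $t<T$. For every feasible $\pi$,

$$V\sum_{t<T}\mathbb E\big[\tilde J(t)-\tilde J^\pi(t)\big]\le10nT+\sum_{t<T}\mathbb E\big\langle\nabla X(Y(t-1)),\rho^\pi-\bar\mu\big\rangle. \tag{13}$$

If $\pi$ is optimal, the last sum is nonpositive, and Lemma 1 gives the regret bound.

From now on let $\pi$ have slack $\epsilon$. The inner product in (13) is at most $-\epsilon\|Y(t-1)\|$, and the left side is at least $-VnT$. By (12), $\bar Q\le(10+V)n/\epsilon$.

For the other backlog bound, take $\Phi$ with $\theta=V/(w+1)$, and let $y(t)=\nabla\Phi(Y(t))$. Suppose $\lambda_i(t)x_{ik}(t)>0$, and let $l\ne k$ belong to $O_i(t)$. Optimality of the plan gives
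$$Y_k(t)/w_k-Y_l(t)/w_l\le V(\tilde c_{il}-\tilde c_{ik})\le V .$$
At least one of $k,l$ is a controller, so $\theta(w_k+w_l)\ge V$. Lemma 3(i) now gives $y_k(t)\le y_l(t)$.

Thus every switch uses only accessible options with the smallest value of $y(t)$, and so $\langle y(t),Y^\pi(t)-Y(t)\rangle\ge0$. By convexity, $\Phi(Y(t))\le\Phi(Y^\pi(t))$. Lemma 2 then yields
$$\mathbb E\Phi(Y(t))\le\mathbb E\Phi(Y(t-1))+10n-\epsilon\,\mathbb E\sum_kw_ky_k(t-1).$$
Sum over $t<T$, and apply Lemma 3(ii) and (12):
$$\bar Q\le\frac{10n}\epsilon+\frac{4n^2V}{w+1}\le\frac{10n}\epsilon+4nmV. \qquad∎$$

## Appendix D: Proof of Theorem 3

Let $\pi$ be optimal. Apply Lemma 2 with $F=H$, and put $Z=M+G$. Then $H(Y^\pi(t))-H(Y(t-1))\le Z$. We first bound an exponential moment of $Z$, conditionally on $\mathcal F_{t-1}$.

All partial derivatives of $H$ lie in $[0,\sqrt T]$. The vector $h$ in the proof of Lemma 2 has $\|h\|\le5n$, and $\|\rho^\pi-\bar\mu\|\le2n$. Hence $|Z|\le7n\sqrt T$, and so $\gamma|Z|\le\sqrt{m/T}\le1$.

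The variable $M$ is a sum of independent centered terms. There are two for each switch, each with range at most $\sqrt T$. There is also one for each queue $k$, with range at most $w_k\sqrt T$. Therefore
$$|M|\le4n\sqrt T,\qquad \mathbb EM^2\le\frac T4\Big(3n+\frac{n^2}m\Big)\le\frac{n^2T}m .$$
Since $Z^2=M^2+G(M+Z)$ and $G\ge0$, we get $\mathbb EZ^2\le n^2T/m+110n^2\sqrt T$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb Ee^{\gamma Z}\le1+\gamma n\Big(10+\frac1{7\sqrt m}+\frac{110}7\sqrt{\frac mT}\Big)\le e^{26\gamma n}.$$

By (4), this shows that $\mathbb E\Psi_t(Y^\pi(t))\le\mathbb E\Psi_{t-1}(Y(t-1))$, where $\Psi_{-1}(0)=n\sqrt T$. Summing (9) and applying Lemma 1 gives, for every $t\le T$,

$$\sum_{s<t}\big(\mathbb EJ(s)-J^*\big)+\mathbb E\Psi_{t-1}(Y(t-1))\le14n\sqrt{dT}. \tag{14}$$

The case $t=T$ is the regret bound.

For the backlog, put $r=\mathbb E\|Y(t-1)\|/(n\sqrt T)$. Taking $y=\sqrt T$ in the definition of $H$ gives $H(z)\ge\sqrt T\|z\|-nT$ for $z\ge0$. Jensen's inequality, Lemma 4, (12) and (14) then imply
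$$\exp\Big(\frac{\sqrt m}7(r-27)\Big)\le14\sqrt d+2mr .$$
Suppose $r\ge54$. The left side is at least $\frac16(\sqrt m\,r/14)^3=m^{3/2}r^3/16464$. The right side is at most $2m^{3/2}r$, because $3\le d\le m$. Hence $r^2\le32928$. In either case $r\le200$, and (12) completes the proof. ∎

## Appendix E: Proof of Theorem 5

**Part (a).** Use (10) with all weights equal to $1$, and let $y=\nabla F(Q(t))$. By (11) and $F(z^+)=F(z)$,
$$F(Q(t+1))\le F(Q(t))+\langle y,a(t)-\mu(t)\rangle+B .$$
The queue $k$ chosen by switch $i$ satisfies $Q_k\le Q_l+V$ for all $l\in O_i(t)$. We compare with a static policy of slack $\epsilon$.

For $F(z)=\frac12\|z^+\|_2^2$, the inner product has conditional mean at most $Vn-\epsilon\|Q(t)\|$. Summing over $t$ gives $\bar Q\le(B+Vn)/\epsilon$.

For $F=\Phi$ with $\theta=V/2$, Lemma 3(i) gives $y_k\le y_l$. The conditional mean is then at most $-\epsilon\|y\|$. Summing over $t$ and applying Lemma 3(ii) gives $\bar Q\le B/\epsilon+V(n+m)^2/2$.

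**Part (b).** The bound on $P$ is (6). Here $w=1$, and no controller receives more than three requests in a slot, so we may take $B=5n$.

Fix $v\in[0,V]$ and put $D(t)=Q(t)-vp$, with $p$ as in Appendix A. Free options have estimate $0$. So if a leaf or relay $i$ chooses $k$, and $l$ is one of its free options, then
$$Q_k+v\tilde c_{ik}\le Q_k+V\tilde c_{ik}\le Q_l .$$
By (5), this reads $D_k\le D_l+v(c_{ik}-\tilde c_{ik})$.

The error $c_{ik}-\tilde c_{ik}$ is nonzero only when a relay uses its option of cost $1$. Summed over all switches and slots, these errors are at most $n(1+\beta\sqrt{T\ln T})$.

Since $vp\ge0$, we have $\|D(t+1)\|_2\le\|D(t)+a(t)-\mu(t)\|_2$. Compare with the policy $\pi_0$ of Appendix A. The queues with $\rho_k^{\pi_0}<\bar\mu_k$ have $p_k=0$, and hence $D_k\ge0$. Therefore
$$\langle D(t),\rho^{\pi_0}-\bar\mu\rangle\le\epsilon\big(\|Q(t)\|-vP\big).$$
Summing the drift of $\frac12\|D(t)\|_2^2$ over $t<T$, starting from $\|D(0)\|_2=v\|p\|_2$, gives

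$$\bar Q\ge vP-\frac1\epsilon\Big(5n+\frac{v^2\|p\|_2^2}{2T}+\frac{vn(1+\beta\sqrt{T\ln T})}T\Big). \tag{15}$$

Take $v=V$ and let $T\to\infty$.

**Part (c).** The critical comb of depth $1$ has slack $1/8$. On it, part (a) gives $\bar Q\le nq$ with $q=8(5+V)$. By Theorem 1(a), either $q>\sqrt T/770$ or $Kn/\sqrt T\ge n/(10^5q)$. In both cases $q\ge\sqrt T/(10^5K)$. So for large $T$,
$$V\ge v:=\frac{\sqrt T}{10^6K}.$$
Apply (15) with this $v$ to the overloaded comb of depth $\ell^*$. The subtracted term is $O(\sqrt{\ln T})$ as $T\to\infty$, while $vP\ge nL\sqrt T/(1.28\cdot10^8K)$. The claim follows. ∎
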